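# Beyond optimal weights: minimax rates for noise removal with the non-local means oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

The oracle version of the Optimal Weights Filter of Jin, Grama, Kervrann and Liu estimates a pixel from the noisy image and from the exact distances between its true value and those of the other pixels. We ask whether its triangular weights are the best use of this information. We consider arbitrary bounded images with $n$ pixels and $m$ channels in white Gaussian noise, with the whole image as search window. The criterion is the worst-case mean squared error, averaged over the pixels, for fixed $m$, range and noise level.

Among linear filters, with weights of any sign, the triangular weights attain the optimal rate $n^{-2/(m+2)}$. Among all filters they are suboptimal for every $m$: the optimal exponent is $3/4$, $3/5$, $1/2$, $2/5$ for $m=1,2,3,4$, and it is $1/3$ for every $m\ge5$. The bounds match up to constants, except for a logarithmic factor when $m=2$ or $m=5$. All these upper bounds are attained by one filter, which corrects the triangular average with two moment equations. If the squared distances have independent Gaussian errors of fixed variance, the optimal rate is $n^{-1/3}$ for every $m$. All the results concern oracle estimators.

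**Keywords:** image denoising, non-local means, oracle estimation, minimax rates, method of moments.

## 1 Introduction

Non-local means [2] and its variants remove noise by averaging pixels that resemble each other. They are usually studied in the model
$$v(x)=f(x)+\varepsilon(x),\qquad x\in\Omega, \tag{1}$$
where $\Omega$ is a grid of $n$ pixels and $f$ is the unknown image. We measure brightness in units of the noise standard deviation and allow $m$ channels. Thus $f$ takes values in $[0,L]^m$, and the $\varepsilon(x)$ are independent standard Gaussian vectors of $\mathbb R^m$. This covers grey levels ($m=1$), colour ($m=3$) and non-overlapping patches of $m$ pixels.

Jin, Grama, Kervrann and Liu [1] derive their filter from an oracle which supplies, at the current pixel $x_0$, the numbers
$$\phi(x,x_0)=\|f(x)-f(x_0)\|,\qquad x\in\Omega. \tag{2}$$
They minimize a bound on the risk of a weighted mean and obtain a triangular kernel with an explicit bandwidth. For grey-level images of Hölder smoothness $\beta\le1$, they prove that this oracle filter has risk $O(n^{-\beta/(\beta+1)})$. Other oracle analyses of non-local means also use the oracle to choose weights [3, 4, 5, 6].

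This leaves a natural question: *how accurately can one denoise when the numbers (2) are given, and do the optimal weights reach that accuracy?*

There is a reason to expect that they do. The optimization in [1] belongs to the theory of minimax linear estimation [7, 8], and linear estimators of a linear functional are nearly minimax over convex classes [9]. But the equalities (2) do not define a convex class. We show that they make the dissimilar pixels informative, although the triangular kernel gives these pixels no weight. The worst-case mean squared error decays with the following exponents of $1/n$.

| $m$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| Triangular weights, and best linear filter | $2/3$ | $1/2$ | $2/5$ | $1/3$ | $2/(m+2)$ |
| Best filter | $3/4$ | $3/5$ | $1/2$ | $2/5$ | $1/3$ |

No spatial regularity is assumed. The first exponent tends to zero as $m$ grows, whereas the second stops at $1/3$. For this oracle, the curse of dimensionality is therefore caused by linearity. On a fixed continuous non-constant grey-level image, our filter even has risk $O(1/n)$ at every pixel.

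Several ingredients come from earlier work. Recovering a point from its distances to known points by a covariance identity is due to Gower [10]. Correcting polynomial equations for Gaussian noise is standard in measurement error models [11]. Moment matching governs minimax rates in Gaussian mixtures [12], and one of our covering arguments is familiar from quantization [13]. A gap between linear and nonlinear rates, with a different cause, is classical on Besov classes [14]. To our knowledge, the minimax problem for the oracle (2) has not been studied before.

Section 2 defines the problem and the filter. Section 3 states the convergence results, and Section 4 concludes. The proofs are in Appendix A.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $|A|$ for the cardinality of a set and $[s]_+=\max(s,0)$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $m$ and $L$, and $n$ is larger than such a constant. We put
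$$\bar f=\frac1n\sum_x f(x),\qquad t(x)=f(x)-\bar f,\qquad \Sigma=\frac1n\sum_x t(x)t(x)^T,$$
and denote the eigenvalues of $\Sigma$ by $\lambda_1\le\dots\le\lambda_m$.

## 2 Statistical framework and the corrected filter

### 2.1 Oracle filters and oracle weights

We call the list $\phi(\cdot,x_0)$ the *row* of $x_0$. An *oracle filter* is a family of estimators $\hat f(x_0)$, $x_0\in\Omega$, each of which is a measurable function of $v$ and of the row of $x_0$. As in [1], a pixel uses only its own row; all the rows together would reveal the values of $f$ up to an isometry.

The filter is *linear* if $\hat f(x_0)=\sum_x w(x,x_0)v(x)$, where the real weights depend only on $x_0$ and its row. They need not be non-negative or sum to one.

Let $\mathcal F$ be the set of all maps $\Omega\to[0,L]^m$. Our criterion is the mean squared error that defines the PSNR:
$$R(\hat f,f)=\frac1n\sum_{x_0\in\Omega}\mathbb E\|\hat f(x_0)-f(x_0)\|^2 .$$

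The oracle filter $f^*$ of [1] uses the weights that attain
$$J(x_0)=\min\Big\{\Big(\sum_x w(x)\phi(x,x_0)\Big)^2+m\sum_x w(x)^2\ :\ w\ge0,\ \sum_x w(x)=1\Big\}. \tag{3}$$
By [1, Theorem 2.1], applied with $m$ in place of $\sigma^2$, these weights are proportional to $[a-\phi(x,x_0)]_+$, where $a>0$ solves
$$\sum_x\phi(x,x_0)[a-\phi(x,x_0)]_+=m .$$
If the row vanishes, they are uniform. The bias-variance decomposition gives $\mathbb E\|f^*(x_0)-f(x_0)\|^2\le J(x_0)$.

### 2.2 Two moment equations

Fix $x_0$. For a candidate value $u\in\mathbb R^m$, define
$$\Psi_0(u)=\frac1n\sum_x\Big(\|v(x)-u\|^2-m-\phi^2(x,x_0)\Big),$$
$$\Psi_1(u)=\frac1n\sum_x\Big(\|v(x)-u\|^2-m-2-\phi^2(x,x_0)\Big)\big(v(x)-u\big).$$
Let $\psi_0(u)$ and $\psi_1(u)$ be their expectations.

**Lemma 2.1.** *With $\delta=u-f(x_0)$,*
$$\psi_0(u)=\|\delta\|^2+2\langle t(x_0),\delta\rangle,\qquad \psi_1(u)=\psi_0(u)(\bar f-u)-2\Sigma\delta .$$
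*In particular, both vanish at $u=f(x_0)$.*

**Proof:** For $s\in\mathbb R^m$ we have $\mathbb E\|s+\varepsilon\|^2=\|s\|^2+m$ and $\mathbb E\big[\|s+\varepsilon\|^2(s+\varepsilon)\big]=(\|s\|^2+m+2)s$. Hence $\psi_0(u)$ is the average over $x$ of
$$\|f(x)-u\|^2-\phi^2(x,x_0)=\|\delta\|^2+2\langle t(x_0),\delta\rangle-2\langle t(x),\delta\rangle .$$
Likewise, $\psi_1(u)$ is the average of the same quantity multiplied by $t(x)+\bar f-u$. Now use $\sum_x t(x)=0$. ∎

### 2.3 The corrected filter

The new filter balances the triangular average against these two equations.

> **Algorithm: corrected optimal weights filter.** For each $x_0\in\Omega$:
>
> 1. Compute $f^*(x_0)$ and $J(x_0)$ from (3).
> 2. Let $\tilde f(x_0)$ be the lexicographically first minimizer over $u\in[0,L]^m$ of
> $$\frac{\|u-f^*(x_0)\|^2}{J(x_0)}+n\,\Psi_0(u)^2+n\,\|\Psi_1(u)\|^2 . \tag{4}$$

There is no smoothing parameter to choose. The criterion (4) is a polynomial of degree six in $u$, whose coefficients are computed in $O(n)$ operations for fixed $m$. For grey levels, the second step reduces to finding the real roots of a quintic.

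## 3 Properties of the oracle filters

### 3.1 Main convergence results

We first show that the triangular weights have the best rate among linear filters.

**Theorem 3.1.** *For every $m\ge1$,*
$$c\,n^{-\frac2{m+2}}\le\inf_{\hat f\ \mathrm{linear}}\ \sup_{f\in\mathcal F}R(\hat f,f)\le\sup_{f\in\mathcal F}R(f^*,f)\le C\,n^{-\frac2{m+2}} .$$

**Proof:** See Appendices A.1 and A.5. ∎

The main result removes the restriction to linear filters. Put
$$\alpha_m=\max\Big\{\frac13,\ \min\Big(\frac3{m+3},\frac2{m+1}\Big)\Big\}.$$

**Theorem 3.2.** *If $m\notin\{2,5\}$, then, with the infimum taken over all oracle filters,*
$$c\,n^{-\alpha_m}\le\inf_{\hat f}\ \sup_{f\in\mathcal F}R(\hat f,f)\le\sup_{f\in\mathcal F}R(\tilde f,f)\le C\,n^{-\alpha_m}.$$
*For $m=2$ the same holds with the upper bound multiplied by $\ln n$. For $m=5$ it holds with the lower bound divided by $(\ln n)^{1/3}$.*

*Moreover, for every $m$, we have $\sup_{f\in\mathcal F}R(\tilde f,f)\le C'n^{-1/3}$, where $C'$ is bounded by a fixed polynomial in $m$ and $L$.*

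**Proof:** See Appendices A.2, A.4 and A.5. ∎

The worst images have values close to a hyperplane, which for $m=1$ means low contrast. On other images the gain is larger.

**Theorem 3.3.** *For every $f\in\mathcal F$ and every $x_0\in\Omega$,*
$$\mathbb E\|\tilde f(x_0)-f(x_0)\|^2\le C\min\Big\{J(x_0),\ \frac1{n\lambda_1^2}\Big\}.$$

**Proof:** See Appendix A.1. ∎

Thus the corrected filter keeps the pointwise guarantee $J(x_0)$ of the optimal weights, up to a constant. Suppose also that $f$ is sampled from a fixed continuous function on the unit square whose values lie in no affine hyperplane. Then $\lambda_1$ has a positive limit, and the risk is $O(1/n)$ uniformly over the pixels.

Informally, the exponents arise as follows. The moment equations determine $\Sigma t(x_0)$ and $\|t(x_0)\|^2$ to within $n^{-1/2}$. Suppose that the values fill a slab of thickness $T$, and consider an error of size $b$ across the slab.

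- The similar pixels cannot detect the error if $nb^{m+2}\lesssim T$.
- The moment equations cannot detect a shift if $bT\lesssim n^{-1/2}$. With the first condition, this gives the exponent $3/(m+3)$.
- They cannot detect a reflection, for which $b\approx T$, if $b^3\lesssim n^{-1/2}$. With the first condition, this gives $\max\{2/(m+1),1/3\}$.

### 3.2 An oracle with errors

Suppose now that the row is replaced by the numbers
$$\phi^2(x,x_0)+\tau\,\zeta(x,x_0),\qquad x\in\Omega, \tag{5}$$
where $\tau>0$ is fixed and the $\zeta(x,x_0)$ are independent standard Gaussian variables, independent of $\varepsilon$. These errors do not tend to zero. We substitute (5) for $\phi^2$ in $\Psi_0$ and $\Psi_1$, and drop the first term of (4).

**Theorem 3.4.** *For every $m\ge1$, the resulting filter has mean squared error at most $Cn^{-1/3}$ on $\mathcal F$, and risk at most $C/(n\lambda_1^2)$ at each pixel. Every filter based on $v$ and (5) has worst-case mean squared error at least $cn^{-1/3}$. Here the constants also depend on $\tau$.*

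**Proof:** See Appendices A.1, A.2 and A.4. ∎

For $m\ge6$, exact distances and distances with errors of fixed size therefore give the same minimax rate.

## 4 Conclusion

For bounded images, the triangular weights are a rate-optimal linear use of the oracle of [1]. A nonlinear correction improves their worst-case rate by a power of $n$ in every dimension, and attains the optimal exponent.

We leave the logarithmic gaps at $m=2$ and $m=5$ open. Our results do not provide a denoiser that works from $v$ alone. In particular, patch distances computed from $v$ share the noise of the reference patch, so they do not satisfy the independence assumed in (5).

## A Proofs of the main results

Throughout, $\nu=n^{-1/2}$.

### A.1 Two lemmas and the proof of Theorem 3.3

**Lemma A.1.** *Let $A\subset\Omega$. Suppose that $f(A)$ lies in a rectangular box of volume $V$, of any orientation, with sides at most $2L\sqrt m$. For every $s>0$, the set $A$ can be split into at most $C(Vs^{-m}+s^{1-m}+1)$ groups $B$ such that*
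$$J(x)\le s^2+m/|B|\qquad\text{for all }x\in B. \tag{6}$$
*Consequently,*
$$\sum_{x\in A}J(x)\le s^2|A|+C(Vs^{-m}+s^{1-m}+1). \tag{7}$$

**Proof:** A box with sides $l_i$ is covered by at most $\prod_i(1+\sqrt m\,l_i/s)$ cubes of diameter $s$. Group the pixels by cube. Uniform weights on $B$ in (3) give (6), and summation gives (7). ∎

Taking $A=\Omega$ and $s=n^{-1/(m+2)}$ proves the upper bound of Theorem 3.1.

For a pixel $x$ and a number $\theta\ge0$, consider the following conditions on a vector $\delta$:
$$\text{(a)}\ \ \|\delta\|^2\le\theta^2J(x),\qquad \text{(b)}\ \ \big|\|\delta\|^2+2\langle t(x),\delta\rangle\big|\le\theta\nu,\qquad \text{(c)}\ \ \|\Sigma\delta\|\le\theta\nu .$$

**Lemma A.2.** *The error $\tilde f(x)-f(x)$ satisfies (a)–(c) with a random level $\theta=Z(x)$. For each fixed $p$, the moment $\mathbb EZ(x)^p$ is bounded by a polynomial in $m$ and $L$, uniformly in $n$, $x$ and $f\in\mathcal F$.*

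*The filter of Section 3.2 satisfies (b) and (c) in the same sense, with moment bounds that also depend on $\tau$.*

**Proof:** Take $x$ as the current pixel. Write $\Psi=(\Psi_0,\Psi_1)$, $\psi=(\psi_0,\psi_1)$ and
$$Y^2=\frac{\|f^*(x)-f(x)\|^2}{J(x)}+n\sup_{u\in[0,L]^m}\|\Psi(u)-\psi(u)\|^2 .$$
Since $\psi(f(x))=0$, the criterion (4) is at most $Y^2$ at $f(x)$, and hence at $\tilde f(x)$. It follows that
$$\|\tilde f(x)-f(x)\|\le2Y\sqrt{J(x)},\qquad \|\psi(\tilde f(x))\|\le2Y\nu .$$
By Lemma 2.1 and the bound $\|\bar f-u\|\le L\sqrt m$, we may take $Z(x)=(2+L\sqrt m)Y$.

By (3), the first term of $Y^2$ is at most $(1+\|W\|/\sqrt m)^2$ for a standard Gaussian vector $W$. For the second term, $\Psi-\psi$ is a polynomial map of degree at most three in $u$, with $O(m^4)$ coefficients. Each coefficient is an average of $n$ independent centred variables whose moments of any fixed order are polynomially bounded in $m$ and $L$. The Marcinkiewicz–Zygmund inequality gives the moment bound.

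Under (5), independence shows that $\psi$ is unchanged. The same proof applies with the first term of $Y^2$ removed. ∎

Conditions (a) and (c) give
$$\|\tilde f(x)-f(x)\|^2\le Z(x)^2\min\{J(x),\nu^2/\lambda_1^2\},$$
which proves Theorem 3.3. Condition (c) alone proves the pointwise bound of Theorem 3.4.

### A.2 Upper bounds in Theorems 3.2 and 3.4

The next lemma is deterministic. Put $\rho=\max\{n^{-3/(2m+6)},n^{-1/(m+1)}\}$, so that
$$\nu\rho^{-m-1}\le n\rho^2,\qquad \rho^{1-m}\le n\rho^2,\qquad \ln n\le Cn\rho^2. \tag{8}$$

**Lemma A.3.** *Let $\theta\ge1$, and suppose that $\delta(x)$ satisfies (b) and (c) for every $x$. Then*
$$\frac1n\sum_x\|\delta(x)\|^2\le6m\theta\,n^{-1/3}. \tag{9}$$
*If (a) also holds, then*
$$\frac1n\sum_x\|\delta(x)\|^2\le C\theta^{m+3}\rho^2, \tag{10}$$
*with an additional factor $\ln n$ when $m=2$.*

**Proof:** Use coordinates in an orthonormal eigenbasis of $\Sigma$. The average of $t_i^2$ over the pixels is $\lambda_i$, and (c) gives $\lambda_i|\delta_i|\le\theta\nu$.

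By (b), $\|\delta\|^2\le\theta\nu+\sum_i2|t_i\delta_i|$. If $\lambda_i\le\nu^{2/3}$, we use $2|t_i\delta_i|\le\delta_i^2/2+2t_i^2$. Otherwise we use $2|t_i\delta_i|\le2\theta\nu|t_i|/\lambda_i$, whose average is at most $2\theta\nu^{2/3}$. Half the left side of (9) is therefore at most $\theta\nu+2m\theta\nu^{2/3}$. This proves (9).

For (10), set $T=1$ if $m=1$, and $T=\max(\lambda_2,\nu/\rho)^{1/2}$ otherwise. If $m\ge2$ and $\lambda_2\le\nu/\rho$, let $A=\Omega$. In all other cases, let
$$A=\{x:\ |t_1(x)|\le\rho+\nu/(\rho T)\}.$$

*Step 1: pixels in $A$.* By (a), it suffices to bound $\sum_AJ$. For $m=1$, (7) with $s=\rho$ and (8) give $\sum_AJ\le Cn\rho^2$.

For $m\ge2$, let $A_k$ consist of the pixels of $A$ for which $k$ is the least non-negative integer with $t_1^2+t_2^2\le4^kT^2$. At most $C\ln n$ of these sets are non-empty. Since $\lambda_1+\lambda_2\le2T^2$, we have $\sum_k4^k|A_k|\le9n$. With either definition of $A$, the set $f(A_k)$ lies in a box of volume at most $C(4^k\nu/\rho+\rho)$. Applying (7) with $s=2^k\rho$ gives
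$$\sum_AJ\le9n\rho^2+C\sum_{k:\,A_k\ne\emptyset}\Big(2^{(2-m)k}\nu\rho^{-m-1}+(2^k\rho)^{1-m}+1\Big).$$
By (8), this is at most $Cn\rho^2$ for $m\ge3$, and at most $Cn\rho^2\ln n$ for $m=2$.

*Step 2: pixels outside $A$.* If there are any, then $\lambda_i>\nu/\rho$ for all $i\ge2$, so $|\delta_i|\le\theta\rho$ for those $i$. Also $T\le C$. Put
$$\kappa=1+\sum_{i\ge2}|t_i|/\sqrt{\lambda_i}.$$
The average of $\kappa^2$ is at most $m^2$. For a pixel outside $A$, condition (b) gives
$$|\delta_1|\,|\delta_1+2t_1|\le\theta\nu+\sum_{i\ge2}\big(2|t_i\delta_i|+\delta_i^2\big)\le C\theta^2\Big(\frac{\kappa\nu}T+\rho^2\Big)\le C\theta^2\kappa\rho\,|t_1| .$$
If $|\delta_1+2t_1|\ge|t_1|$, then $|\delta_1|\le C\theta^2\kappa\rho$. The sum of $\delta_1^2$ over these pixels is at most $C\theta^4n\rho^2$.

*Step 3: reflected pixels.* It remains to treat the pixels outside $A$ with $|\delta_1+2t_1|<|t_1|$. They satisfy $|t_1|<|\delta_1|<3|t_1|$, so (a) gives $J>t_1^2/\theta^2$.

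Consider those with $s<|t_1|\le2s$, where $s=2^k\rho\le L\sqrt m$ and $k\ge0$. Their values lie in a box of volume at most $Cs$. Lemma A.1, at scale $s/(2\theta)$, splits them into at most $C\theta^ms^{1-m}$ groups. By (6), each non-empty group satisfies
$$\frac{s^2}{\theta^2}<\frac{s^2}{4\theta^2}+\frac m{|B|},$$
so $|B|\le2m\theta^2/s^2$. The sum of $\delta_1^2$ over these pixels is therefore at most $C\theta^{m+2}s^{1-m}$. Summing over $k$ gives at most $C\theta^{m+2}(\rho^{1-m}+\ln n)$, and (8) completes the proof. ∎

Let $\omega_\theta(x)$ be the maximum of $\|\delta\|^2$ under (a)–(c). By Lemma A.2,
$$R(\tilde f,f)\le\sum_{\theta=1}^\infty\ \max_x\mathbb P\{Z(x)\ge\theta-1\}\cdot\frac1n\sum_x\omega_\theta(x).$$
We apply Lemma A.3 and Markov's inequality. Moments of order $m+5$ with (10) give the upper bounds of Theorem 3.2 for $m\le4$. Moments of order three with (9) give the bound $C'n^{-1/3}$ for all $m$, with a polynomial constant. The latter argument needs only (b) and (c), so it also proves the upper bound of Theorem 3.4.

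### A.3 Tools for the lower bounds

We put a prior on $\mathcal F$ and bound the Bayes risk at each fixed pixel $x_0$. Giving the estimator additional information can only lower this risk.

We use the standard inequalities $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P',P)}$ and $\mathrm{KL}\le\chi^2$ [15, Section 2.4]. If $P$ and $P'$ correspond to target values at distance $b$, the first inequality shows that the two risks of any estimator have sum at least
$$\tfrac14\,b^2e^{-\mathrm{KL}(P',P)}. \tag{11}$$

Let $\gamma$ be the standard Gaussian density, in dimension $1$ or $m-1$. Put $\underline\gamma(s)=ce^{-4\|s\|}\gamma(s)$ and $\overline\gamma(s)=Ce^{5\|s\|}\gamma(s)$. With suitable constants, for $\|u\|\le4$, the function $\gamma(\cdot-u)$ is at least $\underline\gamma$, and its derivatives in $u$ of orders $0,\dots,m+1$ are bounded by $\overline\gamma$. Moreover, $\int\overline\gamma^{\,2}/\underline\gamma\le C$.

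Let $\ell=\min(1,L/2)$. Our images take values in $[-\ell,\ell]^m$. Adding $\ell$ to each coordinate puts them in $\mathcal F$ and does not affect the arguments. The values lie on parallel sheets with spacing $b$:
$$f(x)\in\{z(x)\}\times b\mathbb Z,$$
where the $z(x)\in\mathbb R^{m-1}$ are independent, with density proportional to $[\ell^2-\|z\|^2]_+^{2m}$. We split the observation in the same way, as $v=(v',v'')$.

Fix $z(x_0)=z_0$. For a pixel lying $r$ sheets away from $x_0$, define
$$y=(z-z_0)\sqrt{1+r^2b^2/\|z-z_0\|^2}.$$
Then $\|y\|=\phi(x,x_0)$, so revealing $y$ gives at least the information of the oracle. Let $q_r$ be the density of $(y,v')$. When $m=1$, we take $y=rb$ and use counting measure.

**Lemma A.4.** *Let $I$ be a fixed finite set of non-negative integers containing $0$, and let $1\le p\le m$. Let $(e_r)_{r\in I}$ be bounded by a constant and satisfy $\sum_re_rr^{2i}=0$ for $0\le i<p$, with $0^0=1$. Then, for small $b$ and uniformly in $\|z_0\|\le\ell$,*
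$$D(e):=\int\frac{\big(\sum_re_rq_r\big)^2}{\sum_rq_r}\le C\begin{cases}b^{m-1},&m-1<4p,\\ b^{4p}\ln(1/b),&m-1=4p,\\ b^{4p},&m-1>4p.\end{cases}$$
*The constant may depend on $I$ and on the bound for $e$.*

**Proof:** The integrand is at most $C\sum_rq_r$. This settles $m=1$. For $m\ge2$, it shows that the region $\|y\|\le2b\max I$ contributes at most $Cb^{m-1}$. For small $b$, all the densities vanish when $\|y\|>3$.

In the remaining region, put $\eta=b^2/\|y\|^2$. A change of variables gives $q_r=Q(r^2\eta)$, where, up to a normalizing constant,
$$Q(s)=[\Gamma(s)]_+^{2m}\,(1-s)^{(m-3)/2}\,\gamma\big(v'-z_0-y\sqrt{1-s}\big),\qquad \Gamma(s)=\ell^2-\|z_0+y\sqrt{1-s}\|^2 .$$
On $[0,1/4]$, the derivatives of $\Gamma$ up to order $m$ are bounded. Since $p\le m$, it follows that $|Q^{(p)}|\le C[\Gamma]_+^m\,\overline\gamma(v')$.

Suppose first that $\Gamma(0)\ge\eta$. Then $\Gamma\le C\Gamma(0)$ on $[0,\eta(\max I)^2]$. Taylor's formula and the conditions on $e$ give
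$$\Big|\sum_re_rq_r\Big|\le C\eta^p\,\Gamma(0)^m\,\overline\gamma(v'),\qquad\text{while}\qquad q_0\ge c\,\Gamma(0)^{2m}\underline\gamma(v').$$
If instead $\Gamma(0)<\eta$, every $q_r$ is at most $C\eta^{2m}\overline\gamma(v')$. In both cases, the integral over $v'$ is at most $C\eta^{2p}$. Hence
$$D(e)\le Cb^{m-1}+Cb^{4p}\int_b^3s^{m-2-4p}\,ds,$$
which proves the lemma. ∎

### A.4 Two sheets: lower bounds for $m\ge3$ and for Theorem 3.4

Let $f(x)=(z(x),bj(x))$, where the $j(x)\in\{0,1\}$ are independent fair coins. Condition on $z_0$ and compare the hypotheses $j(x_0)=0$ and $j(x_0)=1$.

Write $\gamma_s=\gamma(v''-s)$. For $x\ne x_0$, the triples $(y,v',v'')$ are independent. Their densities under the two hypotheses are
$$\tfrac12(q_0\gamma_0+q_1\gamma_b)\qquad\text{and}\qquad\tfrac12(q_1\gamma_0+q_0\gamma_b).$$
The difference factors as $\frac12(q_0-q_1)(\gamma_0-\gamma_b)$. The $\chi^2$ divergence is therefore at most $Cb^2D$, where $D=\int(q_0-q_1)^2/(q_0+q_1)$. Including the pixel $x_0$, we obtain
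$$\mathrm{KL}\le b^2/2+Cnb^2D .$$
By Lemma A.4 with $p=1$, this is bounded if we choose
$$b^2=n^{-2/(m+1)}\ \ (m=3,4),\qquad b^2=(n\ln n)^{-1/3}\ \ (m=5),\qquad b^2=n^{-1/3}\ \ (m\ge6).$$
Now (11) proves the lower bounds of Theorem 3.2 for $m\ge3$.

For Theorem 3.4, take $z\equiv0$ and let $q_r$ be the density of the observation (5), whose law is $\mathcal N(r^2b^2,\tau^2)$. The same factorization holds, and $D\le e^{b^4/\tau^2}-1$. The choice $b^2=n^{-1/3}$ keeps the divergence bounded and proves the claim.

### A.5 Many sheets: lower bounds for $m\le2$ and for linear filters

We now give the sheets random masses. A shift of the whole image by one sheet can then be concealed by moving mass between sheets that are equally far from $f(x_0)$.

**The prior.** Let $A_*=8m+68$. Take an integer $K\ge n^{1/(m+8)}$ and a number $b>0$ with $(A_*K+1)b\le\ell$. For $|j|\le A_*K$, put
$$G_j=h_j\xi_j,\qquad h_j=K^{-[\,|j|/K-2\,]_+/8},$$
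and put $G_j=0$ for other $j$. The $\xi_j$ are independent, with density $2\sin^2(\pi s)$ on $[1,2]$. Let $\Pi$ be their joint density. Note that $4K\le\sum_jG_j\le CK$.

Given $\xi$, draw the indices $j(x)$ independently, with probabilities proportional to $G_j$. Let $\iota\in\{0,1\}$ be one further fair coin, common to all pixels, and set
$$f(x)=\big(z(x),\ b(j(x)+\iota)\big).$$

**Moving mass.** Fix $z(x_0)=z_0$ and $j(x_0)=j_0$ with $|j_0|\le K$. Put $S_0=G_{j_0}$ and $S_r=G_{j_0+r}+G_{j_0-r}$ for $r\ge1$. We compare $(\iota=0,G)$ with $(\iota=1,G')$, where
$$G'_{j_0\pm r}=G_{j_0\pm r}\mp d_r .$$
All the $S_r$ are preserved. On the sheets at distance $r$, the unnormalized first moment of the last coordinate changes by $be_r$, where
$$e_r=S_r-2rd_r .$$

Let $r_0$ be a large integer depending only on $m$. We divide the distances into three classes.

- The *near* class is $I=\{0,\dots,r_0\}\cup\{r_0^2,2r_0^2,\dots,mr_0^2\}$. For large $n$ it lies in $[0,K]$, so $1\le S_r\le4$ on $I$. Put $d_r=0$ for $r\le r_0$. Choose the other $m$ values of $d_r$ so that
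$$\sum_{r\in I}e_rr^{2i}=0,\qquad 0\le i<m. \tag{12}$$
After division by $r_0^{4i}$, this is a Vandermonde system with nodes $1,4,\dots,m^2$ and right side of size $O(r_0)$. Hence $|e_r|\le C_mr_0$ and $|d_r|\le C_m/r_0$, with $C_m$ independent of $r_0$.
- The *paired* class consists of the remaining $r\le(A_*-1)K$. Put $d_r=S_r/(2r)$, so that $e_r=0$.
- The *far* class consists of $r>(A_*-1)K$. Put $d_r=0$.

A pixel is near with probability at most $C/K$. A far sheet has $h_j\le K^{-(A_*-4)/8}\le1/n$, so a pixel is far with probability at most $C/n$.

**Overlap of the priors.** The map $\mathcal T:\xi\mapsto\xi'=(G'_j/h_j)_j$ is linear. The transfers depend only on the $S_r$, which they preserve, so $(\mathcal T-\mathrm{Id})^2=0$ and $\det\mathcal T=1$. The same holds on each block on which $\mathcal T$ acts: one block of two coordinates for each paired $r$, and one block for the near class.

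For a paired $r$, the ratio of $h_{j_0+r}$ to $h_{j_0-r}$ equals $1$ if $r\le K$, and always lies in $[K^{-1/4},K^{1/4}]$. On this block, $\mathcal T$ and $\mathcal T^{-1}$ therefore move the points of $[1,2]^2$ by at most $C/r$ if $r\le K$, and by at most $CK^{1/4}/r$ otherwise. In the near block, only $2m$ coordinates move, each by at most $C_m/r_0$.

The square root of the density of $\xi_j$ is Lipschitz on $\mathbb R$ and has compact support. Thus the squared Hellinger distance on each block is at most a constant times the squared displacement; in the near block, we first condition on the coordinates that do not move. Squared Hellinger distances are subadditive over products, so
$$\int\big(\sqrt\Pi-\sqrt{\Pi\circ\mathcal T}\big)^2\le C_m\Big(\frac1{r_0^2}+\sum_{r>r_0}\frac1{r^2}+\sum_{r>K}\frac{K^{1/2}}{r^2}\Big).$$
Choose $r_0$ so that this is at most $1/4$ for large $n$. Then $\int\min(\Pi,\Pi\circ\mathcal T)\ge1/2$.

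Let $R_\iota(\xi)$ be the risk at $x_0$ conditional on $(\iota,\xi,j_0,z_0)$. Given $\xi$, each $|j_0|\le K$ has probability at least $c/K$. After the change of variables $\mathcal T$ in the term $\iota=1$, the Bayes risk at $x_0$ is at least
$$\frac cK\sum_{|j_0|\le K}\mathbb E_{z_0}\int\min\{\Pi(\xi),\Pi(\mathcal T\xi)\}\,\big(R_0(\xi)+R_1(\mathcal T\xi)\big)\,d\xi .$$
It is therefore at least $cb^2$ once we prove
$$R_0(\xi)+R_1(\mathcal T\xi)\ge cb^2 \tag{13}$$
whenever all the coordinates of $\xi$ and $\mathcal T\xi$ lie in $[1,2]$.

For each $x\ne x_0$, reveal its class. Reveal also $(y,v')$ if it is near, and $(r,z,v')$ otherwise. Call this information $O(x)$, and put $O(x_0)=v'(x_0)$. The family $O$ determines the row of $x_0$ and has the same law under both hypotheses. Under each hypothesis, the pairs $(O(x),v''(x))$ are independent.

**Proof of the lower bound in Theorem 3.1.** Take $K=\lceil n^{1/(m+2)}\rceil$ and $b=\ell/(A_*K+1)$.

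Let $\Delta(x)$ be the difference between the conditional means of $v''(x)$ given $O(x)$ under the two hypotheses. It is $0$ for paired pixels, and $b$ for far pixels and for $x_0$. For near pixels it is $b\sum_Ie_rq_r/\sum_IS_rq_r$. By (12) and Lemma A.4 with $p=m$,
$$\mathbb E\sum_x\Delta(x)^2\le Cb^2+C\frac nKb^2D(e)\le Cb^2+C\frac nKb^{m+1}\le C .$$

Given $O$, the weights $w$ of a linear filter are fixed. Its last coordinate has conditional variance at least $\sum w^2$ under each hypothesis, and its two conditional biases differ by $\sum w\Delta-b$. The sum of the conditional risks is thus at least
$$2\sum w^2+\frac12\Big(b-\sum w\Delta\Big)^2\ge\frac{b^2}{2+\frac12\sum\Delta^2},$$
by the Cauchy–Schwarz inequality. Jensen's inequality gives (13). Since $b^2\ge cn^{-2/(m+2)}$, the proof is complete. ∎

**Proof of the lower bound in Theorem 3.2 for $m=1,2$.** Take $b=n^{-3/(2m+6)}$ and $K=\lceil\nu/b^2\rceil$. Then $K$ is $\lceil n^{1/4}\rceil$ for $m=1$ and $\lceil n^{1/10}\rceil$ for $m=2$. In both cases $Kb\to0$, so the requirements on $K$ and $b$ hold.

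We bound the $\chi^2$ divergence for one pair $(O(x),v''(x))$ with $x\ne x_0$, class by class.

*Far class.* The conditional divergence is bounded, so this class contributes at most $C/n$.

*Paired class.* Put $s=rb$. Relative to $bj_0$, the last coordinate has weights $\pi_\pm$ at $\pm s$ under the first hypothesis. Under the second, it has weights $\pi'_\pm=\pi_\pm\mp b/(2s)$ at $b\pm s$. For a smooth function $g$, the difference of the two expectations is
$$\sum_\pm\pi'_\pm\big(g(b\pm s)-g(\pm s)\big)-b\,\frac{g(s)-g(-s)}{2s}.$$
This is $b$ times a difference of two averages of $g'$ over $[-s,2s]$. Its absolute value is at most $3bs\sup_{[-s,2s]}|g''|$. Taking for $g$ the translated Gaussian density shows that the conditional densities of $v''$ differ by at most $Cbs\,\overline\gamma$. The paired class therefore contributes at most $Cb^4K^2$.

*Near class.* The difference of the densities has the form $\sum_Iq_r\,g_r(v'')/\sum_jG_j$. Each $g_r$ is the difference of two Gaussian mixtures of the same mass $S_r$, with centres within $Cb$ of $bj_0$. Hence $|g_r|\le Cb\,\overline\gamma$. By (12) with $i=0$, the total first moments also agree, so $|\sum_Ig_r|\le Cb^2\,\overline\gamma$. Write
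$$\sum_Iq_rg_r=\sum_I(q_r-q_0)g_r+q_0\sum_Ig_r .$$
The density under the first hypothesis is at least $\underline\gamma\sum_Iq_r/\sum_jG_j$. Apply Lemma A.4 with $p=1$ to each difference $q_r-q_0$. The near class then contributes at most $C(b^{m+1}+b^4)/K$.

Summing over all pixels, including $x_0$, gives
$$\mathrm{KL}\le\frac{b^2}2+C\Big(1+nb^4K^2+\frac{nb^{m+1}}K\Big)\le C .$$
Now (11) yields (13) with $b^2=n^{-3/(m+3)}$, which completes the proof. ∎
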